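# Typical and Worst Case at the Differencing Barrier of the Number Partitioning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differencing method finds perfect partitions of $N$ random integers with up to a constant times $\log^2N$ bits. It also finds two disjoint subsets of equal sum in *every* list of $N$ integers of that length. We prove that a randomized polynomial-time algorithm can exceed the first bound by an unbounded factor if and only if one can exceed the second. For $2<\alpha<5$, reaching $\log^\alpha N$ bits on random instances gives $\Omega(\log^{3\alpha/(\alpha+1)}N)$ bits in the worst case. Unless the worst-case bound of Karmarkar and Karp can be improved by more than a constant factor, the easy phase of random number partitioning therefore ends at order $\log^2N$ bits.

---

Statistical mechanics describes the typical instances of a combinatorial problem, while complexity theory is mostly concerned with the worst ones. For a natural ensemble it is rarely known whether the two become hard at the same point. In this letter we prove such a statement for number partitioning, at the precision where the known efficient algorithms stop.

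Given integers $a_1,\dots,a_N$ in $[0,2^B)$, the number partitioning problem asks for signs $s_j=\pm1$ that minimize the residue

$$E=\Big|\sum_{j=1}^N s_ja_j\Big|. \tag{1}$$

To allow for an odd total, we call a partition *perfect* if $E\le1$. Following numerical work of Gent and Walsh [1], Mertens [2] found that random instances have perfect partitions up to $B/N\to1$, and none beyond. Borgs, Chayes and Pittel proved this [3]. Mertens called the first phase easy and argued, from pseudo-polynomiality, that this description extends to the worst case.

Efficient algorithms cover only a small part of that phase. The differencing method of Karmarkar and Karp [4,5] works up to $B=\Theta(\log^2N)$, and it has a worst-case counterpart. An arbitrary list need not have a good partition, so one asks instead for a *relation*,

$$\sum_j s_ja_j=0,\qquad s\in\{-1,0,1\}^N,\quad s\ne0. \tag{2}$$

This is the number balancing problem. By the pigeonhole principle, relations exist for $B\le N-\log N$. Differencing finds one in every list, again up to $B=\Theta(\log^2N)$. To our knowledge, neither order of magnitude has been improved since 1982.

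Lower bounds on random instances are known for stable and for low-degree algorithms [6,7]. Hoberg, Ramadas, Rothvoss and Yang [8] related worst-case balancing, at much higher precision, to worst-case lattice problems. The closest result is due to Vafa and Vaikuntanathan [9], in the line of work begun by Ajtai [10]; see also [11]. Assuming near-optimal worst-case hardness of lattice problems, they showed that random partitioning is hard at $\log^{3+\varepsilon}N$ bits. This leaves open the range from $\log^2N$ to $\log^3N$. We cover that range by reducing the worst case of (2) to its own average case.

Logarithms are binary. An *$(N,B)$-solver* is an algorithm that finds a relation among $N$ independent uniform integers in $[0,2^B)$ with probability at least $1/2$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose an $(N,B)$-solver is given, put $\ell=\lceil\log(NB)\rceil$, and let the integer $L$ satisfy*

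$$\ell\le L,\qquad L\log L\le\ell^2,\qquad CL^3/\ell\le B. \tag{3}$$

*Then a randomized algorithm finds, with probability at least $1/2$, a relation in every list of $2^{CL}$ integers of at most $L^3/\ell$ bits. It uses $2^{O(L)}$ operations and calls to the solver.*

Within the range (3), a gain of a factor $K$ over differencing on random lists thus gives a gain of order $K^{1/3}$ on all lists.

In the next statement, algorithms are randomized, run in polynomial time and work for all large $N$. Precisions $B(N)$ are computable in time polynomial in $N$.

**Corollary.** *The following are equivalent.*

1. *For some $B(N)=\omega(\log^2N)$, an algorithm finds a perfect partition of $N$ independent uniform $B$-bit integers with probability $N^{-O(1)}$.*
2. *For some $B(N)=\omega(\log^2N)$, an algorithm partitions $N$ independent uniform reals in $[0,1]$ with residue at most $2^{-B}$, with probability $N^{-O(1)}$.*
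3. *For some $B(N)=\omega(\log^2N)$, an algorithm finds a relation in every list of $N$ integers of $B$ bits, with probability at least $1/2$.*

*If (1.) or (2.) holds with $B=\Omega(\log^\alpha N)$, where $2<\alpha<5$, then (3.) holds with $B=\Omega(\log^{3\alpha/(\alpha+1)}N)$.*

The resulting hardness statement is conditional, and its hypothesis differs from that of [9]. By the corollary, however, the hypothesis is also necessary.

The loss from $K$ to $K^{1/3}$ comes from structured lists. Mertens evaluates the partition function through an integral of $\prod_j\cos(\pi\theta a_j)$, using its saddle points at integer $\theta$. If the integrand is small everywhere else, we lose no precision and obtain a perfect partition.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose an $(N,B)$-solver is given, and let the integers $a_1,\dots,a_M\in[0,2^B)$ satisfy, for some $\eta>0$,*

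$$\frac1M\sum_{j=1}^M\sin^2(\pi\theta a_j)\ge\eta\min\{1,4^B\theta^2\}\qquad(|\theta|\le1/2). \tag{4}$$

*If $M\ge(2NB/\eta)^C$, a perfect partition can be found with probability at least $1/2$, using $M^{O(1)}$ operations and calls to the solver.*

We begin with two elementary tools. The first is differencing [4], together with its analogue for groups [12].

**Lemma 1.** *A relation can be found deterministically, in time $2^{O(t)}$, among any $2^{O(t)}$ integers of $t^2$ bits. The same holds in an abelian group of order at most $2^{t^2}$, given as a product of cyclic groups.*

*Proof.* A round sorts the elements into at most $4^t$ classes, pairs elements within each class, and replaces each pair by its difference. From $n$ elements it produces at least $(n-4^t)/2$.

For integers in $[0,Q)$, take the classes to be $2^t$ intervals of equal length. The nonnegative differences lie in $[0,2^{-t}Q)$, so $\lceil(\log Q)/t\rceil$ rounds leave only zeros. This also clears a cyclic factor of order $Q\ge2^t$.

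Collect the smaller factors into batches of order at most $4^t$, all but one of order at least $2^t$. One round clears a batch. Cleared factors stay zero, and there are $O(t)$ rounds in all. ∎

The second tool turns relations into partitions by hiding a shift in one input, a standard device for subset sums [13].

**Lemma 2.** *Given an $(N,B)$-solver and $40N^2B$ independent uniform $B$-bit integers, one finds with probability at least $0.9$ disjoint signed subsets with sums $1,2,4,\dots,2^{B-1}$. Any list of $B$-bit integers in which such subsets are known can be partitioned perfectly in polynomial time.*

*Proof.* To obtain $2^i$, take $N$ fresh numbers. Choose a position and a sign at random, and add $\pm2^i$ modulo $2^B$ at that position. The modified list is uniform and independent of both choices.

With probability at least $1/(4N)$, the solver returns a relation that uses this position and the addition did not wrap around. The same coefficients then give $\pm2^i$ on the original numbers. Obtaining all $B$ powers consumes at most $4N^2B$ numbers in expectation, and Markov's inequality gives the first claim.

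For the second claim, sign all remaining numbers greedily, which leaves a residue at most $2^B$. Then add the subsets in decreasing order, each with sign opposite to the running sum. After the subset of sum $2^i$, the residue is at most $2^i$. ∎

*Proof of Theorem 2.* Put $A=2^B$, $n=40N^2B$ and $\varepsilon=1/(100n)$. Draw $w$ items from the list with replacement. Multiply them independently by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and let $S$ be the sum. Its characteristic function is $\psi^w$, where $\psi(\theta)=M^{-1}\sum_j\cos^2(\pi\theta a_j)\ge0$. Hence $\rho=\Pr(S=0)$ is the largest point probability, and $\rho\ge1/(3wA)$.

For $0\le x<A$, splitting the integral at $|\theta|=\varepsilon/A$ and using (4) gives

$$0\le\rho-\Pr(S=x)=2\int_{-1/2}^{1/2}\sin^2(\pi\theta x)\,\psi^w\,d\theta\le2\pi^2\varepsilon^2\rho+2e^{-\eta\varepsilon^2w}.$$

The right side is at most $2\varepsilon\rho$ for some $w=(2NB/\eta)^{O(1)}$. Thus $S$ falls in $[0,A)$ with probability at least $1/(6w)$, and its conditional law is within $3\varepsilon$ of uniform in total variation.

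Generate $n$ such numbers by rejection. With probability at least $0.8$, this takes at most $60w^2n$ draws and repeats no item, provided $C$ is large. Lemma 2 finishes the proof. ∎

A general list violates (4). Its numbers may encode vectors with many coordinates in an unknown basis. Their sums then never become uniform, and the solver is free to fail on them. We prove Theorem 1 in four steps:

- Lemma 3 compresses the list to short integer vectors.
- Lemma 4 removes their arithmetic structure.
- Lemma 5 makes them Gaussian.
- Lemma 6 eliminates their coordinates.

Put $b=L^3/\ell$, and call a quantity *moderate* if it is $2^{O(L)}$. Implied constants in the proof are absolute and do not depend on $C$. By (3),

$$L^2\le b\le B/C\le2^\ell/C,$$

so a large $C$ makes $\ell$ and $L$ as large as we need. We write $\Delta$ for total variation distance and $\|x\|$ for the distance from $x$ to the nearest integer. A solver call counts as one operation. Random real numbers are truncated after a moderate number of digits, which alters a run with negligible probability.

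Items are drawn from a list uniformly with replacement. We treat different draws as different items and bound the chance of a repetition at the end.

A *source* is a procedure that makes fresh draws and returns a vector $X\in\mathbb Z^d$, together with a nonempty signed subset of those draws. The sum of this subset must be a fixed linear function of $X$. Invocations are independent and identically distributed, and have moderate expected running time. A relation among the outputs of a source gives a relation among its draws.

We use block reduction of lattices in the following form [14]. In an integer lattice of rank $m$, a nonzero vector within a factor $L^{O(1+m/L)}$ of the shortest can be found deterministically, in time $2^{O(L)}$ times a polynomial in the input length.

**Lemma 3.** *For any list of integers in $[0,2^b]$, one can construct in moderate time, with probability $2^{-O(L)}$, a source whose outputs lie in $\mathbb Z^D$ and have length at most $R$, where*

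$$D=O(L^2/\ell),\qquad R=2^{O(\ell)}. \tag{5}$$

*Proof.* We first find a scale at which the entropy of random sums grows slowly. For even $w$, let $S_w$ be the sum of $w$ draws with independent uniform signs, and let $\psi(\theta)$ now denote the average of $\cos(2\pi\theta a_j)$ over the list. Put

$$\rho(w)=\Pr(S_w=0)=\int_0^1\psi^w\,d\theta,\qquad h(w)=-\log\rho(w).$$

Since $\psi^w\ge0$, the largest point probability of $S_w$ is $\rho(w)$. Therefore $0\le h(w)\le b+\log(3w)$.

Let $G=2^{4\ell}$ and $J=\lceil L/\ell\rceil$. The scales $G^2,G^4,\dots,G^{2J+2}$ are moderate, and $h\le2b$ on all of them. Two consecutive scales $u$ and $w=G^2u$ must satisfy

$$h(w)-h(u)\le2b/J\le2L^2. \tag{6}$$

As in inverse Littlewood–Offord theory [15], we measure an integer against the large Fourier coefficients:

$$|x|_*^2=\frac1{\rho(w)}\int_0^1\sin^2(\pi\theta x)\,\psi^w\,d\theta.$$

The function $|\cdot|_*$ is even and obeys the triangle inequality. Since $\Pr(S_w=x)=\rho(w)(1-2|x|_*^2)$,

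$$\#\{x\in\mathbb Z:|x|_*\le1/2\}\le2^{h(w)+1}. \tag{7}$$

Jensen's inequality gives $\rho(w+u)\ge\rho(w)^{1+u/w}$, whence

$$\mathbb E|S_u|_*^2=\frac12\Big(1-\frac{\rho(w+u)}{\rho(w)}\Big)\le\frac{u}{2w}\ln\frac1{\rho(w)}\le\frac b{G^2}. \tag{8}$$

Next we extract almost all the entropy of $S_u$ and hand it to the solver. Put $\beta=\max\{0,\lfloor h(u)\rfloor-4\ell\}$, so that $\beta\le B$. The algorithm guesses $u$ and $\beta$, and chooses one uniform $\xi\in[0,1)$.

A *trial* draws independent copies $X_1,\dots,X_N$ of $S_u$ and independent uniform $U_j\in[0,1)$. It forms

$$Z_j=\xi X_j+2^{-\beta}U_j\bmod1$$

and runs the solver on the integers $\lfloor2^BZ_j\rfloor$. If the solver returns a relation $s$, the trial succeeds with output $Y=\sum_js_jX_j$. In that case

$$\|\xi Y\|\le N2^{-B}+N2^{-\beta}\le2N2^{-\beta}. \tag{9}$$

That trials succeed follows from the leftover hash argument [16]. Let $f_\xi$ be the density of $Z_1$ given $\xi$. If $\beta=0$, then $f_\xi=1$. Otherwise note that $\xi(X_1-X_2)$ is uniform modulo one whenever $X_1\ne X_2$, so

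$$\mathbb E_\xi\int_0^1(f_\xi-1)^2\le2^\beta\Pr(X_1=X_2)\le2^{-4\ell}.$$

With probability at least $3/4$ over $\xi$, each $Z_j$ is thus within $2^{-2\ell}$ of uniform. A trial then succeeds with probability at least $1/4$.

Now consider the set

$$\mathcal B=\{x\in\mathbb Z:\ |x|_*\le1/2,\ \|\xi x\|\le2^{2\ell+1-\beta}\}.$$

By (6) and (7), its expected size is at most $1+2^{2L^2+6\ell+4}$. With probability at least $3/4$, therefore, $|\mathcal B|<2^{2L^2+7\ell}$. Fix a $\xi$ with both properties.

Let $k=2^\ell$ and $m=\lceil2L^2/\ell\rceil+7$. Then $m\le B$, so $mN\le2^\ell$. Take the outputs $Y_1,\dots,Y_m$ of $m$ successful trials. By (8) and Markov's inequality, the probability that some $|Y_i|_*$ exceeds $1/(2km)$ is at most

$$8km^2N\sqrt b/G\le1/2.$$

If none does, (9) shows that all combinations $\sum_ic_iY_i$ with integers $0\le c_i<k$ lie in $\mathcal B$. Since $k^m>|\mathcal B|$, two of them coincide.

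The lattice $\{c\in\mathbb Z^m:\sum_ic_iY_i=0\}$ then contains a nonzero vector of length at most $k\sqrt m$. Block reduction returns a nonzero $c$ of length at most

$$R=L^{O(L/\ell)}k\sqrt m=2^{O(\ell)}.$$

Here we used $L\log L\le\ell^2$.

It follows that for some position $j$ and some integer $c_*\ne0$, the event $\{|c|\le R,\ c_j=c_*\}$ has probability at least $1/(4mR)$. Guess $j$ and $c_*$, and sample the $Y_i$ with $i\ne j$ once and for all. With probability at least $1/(8mR)$, the event retains conditional probability at least $1/(8mR)$.

The source samples fresh values of $Y_j$ until the event occurs, and returns $(c_i)_{i\ne j}$. The corresponding signed sum is $Y_j=-c_*^{-1}\sum_{i\ne j}c_iY_i$, a fixed linear function of the output. All guesses are correct with probability $2^{-O(L)}$. ∎

A vector as in (5) has only $O(L^2)$ bits. Lemma 1 still does not apply to it directly, because the many coordinates that have not yet been cleared grow in each round. We apply it to a finite quotient instead. The next proof also uses outlier removal [17], barycentric spanners [18] and the entropy increments of a random walk [19].

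**Lemma 4.** *Consider a list of $P\ge4D$ nonzero vectors as in (5), with $P$ moderate. With probability at least $0.9$, one can construct in moderate time a source, drawing from at least half of this list, whose output $Y\in\mathbb Z^d$ has $1\le d\le D$, has moderate length, and satisfies*

$$\Delta(Y,Y+e_i)\le1/2\qquad(1\le i\le d). \tag{10}$$

*The bounds on $|Y|$ and on the number of draws do not depend on $P$.*

*Proof.* Put $\tau=4D^2\ln(PR^2)=O(L^5)$. Let $\Sigma=\sum vv^T$, summed over the current list, and let $\Sigma^+$ be its pseudoinverse. As long as some $v$ has $v^T\Sigma^+v>\tau/P$, delete it.

The product of the nonzero eigenvalues of $\Sigma$ is an integer between $1$ and $(PR^2)^D$. A deletion either lowers the rank or multiplies this product by at most $e^{-\tau/P}$. Hence at most $D+P/4\le P/2$ vectors are deleted.

Let $V$ be the span of the remaining list and $d$ its dimension. Give $V$ the Euclidean structure in which a uniform draw has the identity as its second-moment matrix. Every remaining vector has squared length at most $\tau$ in this structure.

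Take $n_0=2^L$ draws. By Chebyshev's inequality in the Hilbert–Schmidt norm, their empirical second-moment matrix $\widehat\Sigma$ is at least $I/2$, except with probability $4\tau^2/n_0\le0.05$. The identity

$$v=\frac1{n_0}\sum_j\langle\widehat\Sigma^{-1}v,v_j\rangle v_j$$

then expresses every remaining vector through these draws, with coefficients of total absolute value at most $2\tau$.

Choose a basis $g_1,\dots,g_d$ among the draws. While another draw has a coordinate of absolute value above $2$, exchange it into the basis at that coordinate. Each exchange more than doubles the volume, so there are at most $D\log R$ exchanges. Afterwards every remaining vector has coordinates at most $4\tau\le2^L$ in absolute value.

Let $\Gamma$ be the lattice generated by $2g_1,\dots,2g_d$. The group $(\mathbb Z^D\cap V)/\Gamma$ has order at most $(2R)^d=2^{O(L^2)}$. Its cyclic decomposition can be computed in polynomial time [20]. By Lemma 1, we can find a relation among any $n_1$ of its elements, for a moderate $n_1$.

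Let $S_w$ now be a sum of $w$ randomly signed draws from the remaining list. The summands of $S_{w+1}$ are independent, so their mutual informations with $S_{w+1}$ add up to at most its entropy. Each is therefore at most

$$\iota=\frac{D\ln(3(w+1)R)}{w+1}.$$

This mutual information is the average relative entropy of $S_w\pm v$ with respect to $S_{w+1}$. Pinsker's inequality and the triangle inequality give

$$\mathbb E_v\,\Delta(S_w,S_w+2v)\le\sqrt{2\iota}.$$

Choose a moderate $w$ with $2n_0n_1\sqrt{2\iota}\le0.05$. With probability at least $0.95$, all $n_0$ draws $v$, and in particular the $g_i$, satisfy $\Delta(S_w,S_w+2v)\le1/(2n_1)$.

The source takes $n_1$ independent copies of $S_w$ and finds a relation among their classes modulo $\Gamma$, normalized so that its first nonzero coefficient is $+1$. It returns the coordinate vector $Y$ of the resulting sum in the basis $2g_1,\dots,2g_d$. The length of $Y$ is moderate.

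Adding $2g_i$ to one copy changes no class, and hence does not change the relation. If that copy carries the first nonzero coefficient, the addition changes $Y$ to $Y+e_i$. Summing over the $n_1$ possible positions of that coefficient proves (10). ∎

For a lattice $\Lambda$, let $\mathcal D_{\Lambda,\sigma}$ be the discrete Gaussian distribution, with weights proportional to $e^{-\pi|x|^2/\sigma^2}$.

**Lemma 5.** *For every moderate $n$, the source of Lemma 4 yields a source whose law is within $1/(10n)$ of $\mathcal D_{\mathbb Z^d,\sigma}$, for some moderate $\sigma\ge2^\ell$.*

*Proof.* Let $p$ be the law of $Y$, and let $R_1\ge1$ be a moderate bound on $|Y|$. Fix $i$. By (10), the measure $\nu(x)=\min\{p(x),p(x+e_i)\}$ has mass at least $1/2$, and

$$p(x)\ge\tfrac12\nu(x)+\tfrac12\nu(x-e_i).$$

Thus, with probability at least $1/2$, the vector $Y$ contains an independent fair bit in direction $e_i$. This has two consequences.

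First, a sum $W$ of $w$ independent copies of $Y$ contains a binomial variable in that direction. Hence $\Delta(W,W+e_i)=O(w^{-1/2})$.

Second, for any vector $r$ we have $|r\cdot Y|\ge|r|/(2\sqrt d)$ with probability at least $1/4$. To see this, use the largest coordinate of $r$. If $|r|\ge2\sqrt d\,R_1^2$, one of the vectors $r\pm Y$ is then shorter than $r$.

Sample a target $T$ from $\mathcal D_{\mathbb Z^d,\sigma}$ and set $r=T$. Draw fresh copies of $Y$, replacing $r$ by $r\pm Y$ whenever this shortens it, until $|r|<2\sqrt d\,R_1^2$. The integer $|r|^2$ falls at each replacement, so at most $4|T|^2$ copies are needed in expectation. Now $T-r$ is a signed sum of copies of $Y$.

Return $T-r+W$, with $W$ fresh. Since $\Delta(T,T+e_i)\le1/\sigma$, comparison through $T+W$ gives

$$\Delta(T-r+W,\,T)\le O\big(dR_1^2w^{-1/2}\big)+\sqrt d\,wR_1/\sigma.$$

Choose first $w$ and then $\sigma$ moderate and sufficiently large. ∎

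The last step alternates the solver with differencing. It relies on the fact that sums of discrete Gaussians remain Gaussian when they are selected by their cosets alone. Micciancio and Peikert used this in a self-reduction for modular equations [21], and Ducas, Engelberts and Loyer used it to analyze Wagner's algorithm [22].

**Lemma 6.** *There is a moderate $n$, independent of $\sigma$, with the following property. If $1\le d\le D$ and $2^\ell\le\sigma\le2^{B/d}$, a relation among $n$ independent samples of $\mathcal D_{\mathbb Z^d,\sigma}$ can be found in moderate time with probability at least $0.9$.*

*Proof.* Errors of size $O(e^{-L^2})$ will occur a moderate number of times and can be ignored.

Let $\Lambda'\subset\Lambda$ be a sublattice of any rank, with a basis whose Gram–Schmidt lengths are at most $2^{-\ell}\sigma$. For $\sigma'\ge\sigma/\sqrt2$, the sum

$$\sum_{x\in\Lambda'}e^{-\pi|x-c|^2/\sigma'^2} \tag{11}$$

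is independent of $c\in\operatorname{span}\Lambda'$, up to relative error $e^{-L^2}$. This follows by applying Poisson summation to one basis coefficient at a time. We need two consequences.

(a) If $\Lambda'$ has full rank, a sample of $\mathcal D_{\Lambda,\sigma}$ is uniform modulo $\Lambda'$.

(b) Suppose disjoint signed subsets of independent samples are selected using only their classes modulo $\Lambda'$ and independent randomness. If each subset has $\omega$ elements and its sum lies in $\Lambda'$, the sums are independent samples of $\mathcal D_{\Lambda',\sigma\sqrt\omega}$.

Statement (a) is immediate. For (b), condition on the classes. The samples become independent Gaussians on cosets, and their fixed components orthogonal to $\Lambda'$ cancel in each sum. Consider the convolution of two coset Gaussians of widths $\sigma_1,\sigma_2\ge\sigma$. Completing the square writes it as a Gaussian of width $(\sigma_1^2+\sigma_2^2)^{1/2}$ times a sum (11), with $\sigma'^{-2}=\sigma_1^{-2}+\sigma_2^{-2}$. Induction on $\omega$ proves (b).

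We maintain a pool of independent samples of $\mathcal D_{\Lambda,\sigma}$. The lattice has a known basis $f_1,\dots,f_r$ whose Gram–Schmidt lengths all equal $\gamma$, and

$$2^\ell\le\sigma/\gamma\le2^{B/d}. \tag{12}$$

Initially $\Lambda=\mathbb Z^d$ and $\gamma=1$. Each stage consists of two moves.

The first move lowers $\sigma/\gamma$. Let $q$ be the largest power of two with $\sigma/(q\gamma)\ge2^\ell$, and define

$$\chi\Big(\sum_ix_if_i\Big)=\sum_ix_iq^{r-i}\bmod q^r.$$

The kernel $\Lambda'$ of $\chi$ has the basis $qf_1,\ qf_2-f_1,\ \dots,\ qf_r-f_{r-1}$, whose Gram–Schmidt lengths are $q\gamma$. By (a), the values of $\chi$ are uniform. By (12), $q^r\le2^B$, so we can pad them with random leading bits to obtain uniform $B$-bit integers.

Run the solver on groups of $N$ samples. Each relation it finds gives a sum in $\Lambda'$, and by Chernoff's bound at least a quarter of the groups succeed. Keep the relations with the most frequent support size $\omega\le N$. By (b), their sums form a Gaussian pool on $\Lambda'$. Rename this lattice and its parameters, so that now

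$$2^\ell\le\sigma/\gamma\le2^{2\ell}.$$

The second move lowers the rank. Let $\Lambda'$ be generated by the first $\max\{0,r-L\}$ basis vectors. The projection $\bar\Lambda$ of $\Lambda$ orthogonal to $\Lambda'$ has rank at most $L$, and its nonzero vectors have length at least $\gamma$.

Every component of a discrete Gaussian exceeds $t\sigma$ in absolute value with probability at most $2e^{-\pi t^2}$ [23]. We may therefore assume that all projected samples have length at most $2^\ell\sigma\le2^{3\ell}\gamma$.

Perform $t=3\ell+1$ rounds of differencing. In round $j$, pair vectors whose projections agree modulo $4^j\bar\Lambda$. The projections already lie in $4^{j-1}\bar\Lambda$, so there are at most $4^L$ classes. At the end, each projection lies in $4^t\bar\Lambda$ and has length at most $2^{t+3\ell}\gamma<4^t\gamma$. It is therefore zero. By (b), we have a Gaussian pool on $\Lambda'$ with $2^\ell\le\sigma/\gamma\le2^{4\ell}$. Since $d\ell=O(L^2)$, condition (12) holds again.

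As long as the pool has more than $2^{3L}$ elements, a stage shrinks it by a factor $2^{O(\ell)}$. After $\lceil d/L\rceil=O(L/\ell)$ stages the lattice is $\{0\}$. A moderate initial pool suffices, and any surviving element is a relation. ∎

*Proof of Theorem 1.* Take $n$ from Lemma 6 and then $\sigma$ from Lemma 5. Since $d\log\sigma=O(L^3/\ell)$, condition (3) gives $\sigma\le2^{B/d}$ for large $C$. Producing $n$ Gaussian samples takes an expected number of draws from the list in Lemma 4 that is bounded by a moderate $F\ge D$, independent of $P$. Put $P=1000F^2$.

Construct the source of Lemma 3 and draw $P$ outputs. A zero output already gives a relation. Otherwise apply Lemmas 4, 5 and 6 to this list. There are five ways to fail, each of probability at most $0.1$:

- the construction in Lemma 4 fails;
- the samples differ from true Gaussians, under an optimal coupling;
- the algorithm of Lemma 6 fails;
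- more than $10F$ draws are needed;
- the first $10F$ draws repeat an element of the list.

Thus we obtain a relation among the draws from the original list with probability $2^{-O(L)}$. By Markov's inequality, we can stop the run after a moderate number $F'$ of operations and still succeed with probability $p=2^{-O(L)}$.

The probability that an original item is drawn twice is at most $F'^2/2^{CL}$, which is below $p/2$ for large $C$. A relation can be verified, so $O(1/p)$ independent runs complete the proof. ∎

*Proof of the Corollary.* Truncating reals to $B$ bits turns a perfect partition into a residue of at most $(N+1)2^{-B}$. Hence the first statement implies the second.

Assume the second. A first-moment bound shows that $B=O(N)$. Given uniform $B$-bit integers, append random fractional digits, rescale and run the algorithm. On success, the signed sum of the integers has absolute value at most $N+1$. Among $2N+4$ successful runs on disjoint groups, two signed sums agree, and their difference is a relation. This gives an $(N^{O(1)},B)$-solver, for which $\ell=\Theta(\log N)$.

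Now let $M$ be the length of an arbitrary list, and fix an integer $t\ge1$. For large $M$, choose $N$ so that $L=t\ell$ satisfies $2^{CL}\le M$ and $L=\Omega(\log M)$, with a constant independent of $t$. Because $B/\ell^2\to\infty$, condition (3) holds. Theorem 1 then handles $tL^2=\Omega(t\log^2M)$ bits, in a time bounded by a fixed polynomial in $M$. Choosing the best admissible $N$ and $L$ for each $M$ proves the third statement.

If $B=\Omega(\log^\alpha N)$, take $L$ to be a small constant times $\ell^{(\alpha+1)/3}$. For $2<\alpha<5$ this satisfies (3), and $L^3/\ell=\Omega(L^{3\alpha/(\alpha+1)})$.

Finally, assume the third statement. Apply its algorithm to lists of length $n=\lfloor N^{1/4}\rfloor$, with precision $\min\{B(n),n\}$. Lemma 2 then gives the first statement. ∎

The equivalence also bears on higher dimensions. Take $M$ vectors in the unit ball of $\mathbb R^d$, with $d\le M$, and round their coordinates to multiples of $M^{-3}$. Each vector can be written as one integer, with $O(\log M)$ bits per coordinate and enough room to prevent carries. A relation among these integers is a nonempty signed sum of length at most $1/M$. Any unbounded gain over differencing on random *numbers* would therefore balance arbitrary *vectors* to this accuracy in polynomial time, in some dimension $d=\omega(\log M)$.

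The exponent in Theorem 1 can be understood by counting bits. With $2^{O(L)}$ items, differencing has $O(L)$ rounds and removes $O(L)$ bits in each, for a total of $O(L^2)$. A list of $b$-bit numbers can hide about $b/L$ coordinates that do not mix under sums of this length. The solver shortens all of them at once. It leaves about $\ell$ bits in each, because adding $N$ terms produces carries. Differencing must remove the remaining $b\ell/L$ bits, and setting this equal to $L^2$ gives $b=L^3/\ell$. Condition (4) excludes hidden coordinates, which is why Theorem 2 loses no precision. We do not know whether the loss can be avoided for all lists.

---

[1] I. P. Gent and T. Walsh, in *Proc. ECAI-96*, p. 170 (1996).

[2] S. Mertens, Phys. Rev. Lett. **81**, 4281 (1998).

[3] C. Borgs, J. Chayes and B. Pittel, Random Struct. Algorithms **19**, 247 (2001).

[4] N. Karmarkar and R. M. Karp, *The differencing method of set partitioning*, Report UCB/CSD 82/113 (1982).

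[5] B. Yakir, Math. Oper. Res. **21**, 85 (1996).

[6] D. Gamarnik and E. C. Kızıldağ, arXiv:2103.01369.

[7] R. Mallarapu and M. Sellke, arXiv:2505.20607.

[8] R. Hoberg, H. Ramadas, T. Rothvoss and X. Yang, arXiv:1611.08757.

[9] N. Vafa and V. Vaikuntanathan, arXiv:2501.16517.

[10] M. Ajtai, in *Proc. STOC 1996*, p. 99.

[11] Z. Brakerski, N. Stephens-Davidowitz and V. Vaikuntanathan, arXiv:2010.08821.

[12] A. Blum, A. Kalai and H. Wasserman, J. ACM **50**, 506 (2003); D. Wagner, in *Proc. CRYPTO 2002*, p. 288.

[13] R. Impagliazzo and M. Naor, J. Cryptology **9**, 199 (1996).

[14] N. Gama and P. Q. Nguyen, in *Proc. STOC 2008*, p. 207, with the shortest-vector algorithm of D. Micciancio and P. Voulgaris, in *Proc. STOC 2010*, p. 351.

[15] G. Halász, Period. Math. Hungar. **8**, 197 (1977); H. Nguyen and V. Vu, Adv. Math. **226**, 5298 (2011).

[16] R. Impagliazzo, L. Levin and M. Luby, in *Proc. STOC 1989*, p. 12.

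[17] J. Dunagan and S. Vempala, J. Comput. Syst. Sci. **68**, 335 (2004).

[18] B. Awerbuch and R. Kleinberg, J. Comput. Syst. Sci. **74**, 97 (2008).

[19] V. A. Kaimanovich and A. M. Vershik, Ann. Probab. **11**, 457 (1983).

[20] R. Kannan and A. Bachem, SIAM J. Comput. **8**, 499 (1979).

[21] D. Micciancio and C. Peikert, *Hardness of SIS and LWE with small parameters*, in *Proc. CRYPTO 2013*.

[22] L. Ducas, L. Engelberts and J. Loyer, *Wagner's algorithm provably runs in subexponential time for SIS$^\infty$*, in *Proc. CRYPTO 2025*.

[23] W. Banaszczyk, Discrete Comput. Geom. **13**, 217 (1995).
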